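# Exact constants for logistic regression with small noise or few samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logistic regression constrained to a ball of radius $M$, with $n$ Gaussian covariates in dimension $p$ and probit or logit noise of level $\sigma\le1$. Existing finite sample results bound its error up to constant or logarithmic factors. We show that one deterministic two-dimensional problem predicts the error with its exact constant, uniformly in $\sigma$ and $M$. If $\sigma\gtrsim p/n$ and $M\gtrsim1/\sigma$, the direction error and the norm lie within $O(\sqrt{\sigma/n})$ and $O(1/\sqrt{n\sigma^3})$ of their predictions. Neither bound involves the dimension or a logarithm. If $\sigma\lesssim p/n$ and $M\gtrsim n/p$, the predicted direction error has order $p/n$. Its relative accuracy is $\sqrt{\log p/p}$ away from the linear separation threshold, and $(\log p/p)^{1/4}$ uniformly through it. For probit noise we compute the limiting constant throughout the separable phase.

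## 1 Introduction

Let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_p)$ vectors and let $y_i=\operatorname{sign}(x_i^T\beta^*+\sigma\epsilon_i)$, where $\|\beta^*\|_2=1$. The independent errors $\epsilon_i$ are either all standard Gaussian (probit noise) or all standard logistic (logit noise). Throughout, $2\le p\le n$, $0<\sigma\le1$ and $1\le M<\infty$. With $l(m)=\log(1+e^{-m})$, the estimator is
$$\hat\gamma=\operatorname*{arg\,min}_{\|\gamma\|_2\le M}\sum_{i=1}^n l(y_ix_i^T\gamma).$$
We study its norm $\hat\tau=\|\hat\gamma\|_2$ and its direction error $\hat d=\|\hat\gamma/\hat\tau-\beta^*\|_2$. The unconstrained population minimizer is $\tau^*\beta^*$, where $\tau^*$ has order $1/\sigma$.

Kuchelmeister and van de Geer [1, Theorems 2.1.1 and 2.2.1] treat probit noise. With $\mu=(p\log n+t)/n$ and $M\ge1/\mu$, they show that with probability $1-O(e^{-t})$,
$$\begin{aligned}
&\hat d\lesssim\sqrt{\sigma\mu},\quad|\hat\tau-\tau^*|\lesssim\sqrt{\mu/\sigma^3}&&\text{if }\mu\lesssim\sigma\le1/\sqrt6,\\
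&\hat d\lesssim\mu,\quad\hat\tau\gtrsim1/\mu&&\text{if }\sigma\le\mu\lesssim1.
\end{aligned}\tag{1}$$

### 1.1 From rates to values

We replace (1) by concentration around computable values. Let $P$ be the law of an independent pair $(S,Z)$, where $S$ is distributed as $y_1x_1^T\beta^*$ and $Z\sim\mathcal N(0,1)$. Put $\kappa=p/n$. For $Q$ equal to $P$ or to an empirical measure on $\mathbb R^2$, define
$$R_Q(a,b)=\min_{F:\ QF^2\le\kappa}Q\,l\big(aS+b(Z+F)\big)$$
on the half-disc $\Theta=\{(a,b):a^2+b^2\le M^2,\ b\ge0\}$. Here $a$ represents the component of $\gamma$ along $\beta^*$, and $b$ the length of the remaining part. The function $F=F(S,Z)$ represents overfitting.

The minimizer $\bar\theta=(\bar a,\bar b)$ of $R_P$ is unique (Lemma 3.2.1). The predictions for $\hat\tau$ and $\hat d$ are
$$\bar\tau=\|\bar\theta\|_2,\qquad\bar d=\|\bar\theta/\bar\tau-(1,0)\|_2 .$$

### 1.2 Related results

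For logit noise and $\sigma\gtrsim(p+t)/n$, Chardon, Lerasle and Mourtada [2] remove the logarithm from the first line of (1). Their direction bound matches the minimax order of Hsu and Mazumdar [3]. Their result for misspecified models, which covers probit noise, keeps powers of $\log(1/\sigma)$. Chardon, Pathak and Zhivotovskiy [4] bound the logit likelihood ratio without logarithms at every signal strength.

The best bound for the norm that we know is due to Chen and Mazumdar [5]. For logit noise and $\sigma\gtrsim p/n$, it reads
$$|\hat\tau-\tau^*|\lesssim\sqrt{\frac{\log(n/\sigma)}{n\sigma^3}}+\frac{p\log(n/\sigma)}{n\sigma^2}.\tag{2}$$
They also show that the minimax order is $1/\sqrt{n\sigma^3}$, and attain it with another estimator.

Exact values are known in the limit where $p/n$ and $\sigma$ stay fixed [6–9]. The function $R_P$ is a form of the scalar problem in those works, and is not new. Those limit theorems do not cover $\sigma\to0$ jointly with $p/n\to0$, where the scalar problem degenerates. Our contribution is a quantitative analysis that is uniform in $\sigma$, $p/n$ and $M$.

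Two tools are borrowed. The Kac–Rice formula was applied to empirical risks in [10, 11]. We evaluate it with the change of variables behind Gaussian tube formulas [12], which produces debiased margins like those of Bellec [13]. We also use localization along a segment, as in [1].

### 1.3 Outline

Section 2 states the results. Section 3 describes the scalar problem, and Section 4 links it to the estimator. Section 5 controls its empirical version at small noise. Section 6 proves the main theorems.

### 1.4 Notation

- $\kappa=p/n$, $h=\sigma+1/M$, and $u(m)=-l'(m)=1/(1+e^m)$.
- $P_n$ is the empirical measure of $n$ independent draws from $P$, and $\|\cdot\|_Q$ is the $L^2(Q)$ norm.
- $\phi$ and $\Phi$ are the standard Gaussian density and distribution function. Also $x_\pm=\max(\pm x,0)$.
- $c$, $C$ and the constants in $\lesssim$ are positive, and absolute unless stated otherwise. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

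## 2 Main results

### 2.1 Regime 1 (large noise)

#### 2.1.1 Statement

**Theorem 2.1.1.** *There is $c_0>0$ such that the following holds. If $t\ge1$ and $(p+t)/n\le c_0h$, then with probability at least $1-e^{-t}$,*
$$|\hat d-\bar d|\lesssim\sqrt{\frac{ht}{n}},\qquad|\hat\tau-\bar\tau|\lesssim\sqrt{\frac{t}{nh^3}}.$$
*Moreover, $\bar d\asymp\sqrt{hp/n}$ and $|\bar\tau-\min(\tau^*,M)|\lesssim p/(nh^2)$.*

Thus $\hat d=(1+O(\sqrt{t/p}))\,\bar d$. If $M\ge\tau^*$, then $h\asymp\sigma$ and
$$|\hat\tau-\tau^*|\lesssim\sqrt{\frac{t}{n\sigma^3}}+\frac{p}{n\sigma^2}.$$
This already improves (1) and (2). The theorem shows in addition that the second term is a deterministic shift. Around $\bar\tau$, the error has the minimax order of [5], even when $p$ is a constant fraction of $n\sigma$.

#### 2.1.2 Idea of the proof

The two components of $\hat\gamma$ minimize $R_{\hat Q}$ exactly, for an empirical measure $\hat Q$ built from the fitted margins. Events that are unlikely for $P_n$ are also unlikely for $\hat Q$. The remaining estimation problem has two parameters, so the dimension disappears from the deviations.

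### 2.2 Regime 2 (small noise)

#### 2.2.1 Statement

Let $\kappa_c=\inf_{w\ge0}P(wS+Z)_-^2$ be the separation threshold of Candès and Sur [14].

**Theorem 2.2.1.** *Fix $L\ge2$. The constants below depend only on $L$.*

*(a) If $t\ge1$ and $h/L\le(p+t)/n\le c$, then with probability at least $1-e^{-t}$,*
$$\hat d+1/\hat\tau\lesssim(p+t)/n.$$

*(b) If $h/L\le p/n\le c$, then $\bar d\asymp p/n$ and $\bar\tau\gtrsim n/p$. For $1\le t\le p^{1/5}$, with probability at least $1-C\sqrt p\,e^{-t}$,*
$$|\hat d-\bar d|+\Big|\frac1{\hat\tau}-\frac1{\bar\tau}\Big|\lesssim\frac pn\Big(\frac tp\Big)^{1/4}.$$

*(c) If in (b) also $|\kappa_c/\kappa-1|\ge1/L$, the exponent $1/4$ improves to $1/2$. If moreover $\kappa_c<\kappa$, then $\hat\tau=\bar\tau=M$ on the same event.*

For $L\ge2/c_0$ the two theorems leave no gap. Hence **$\hat d/\bar d\to1$ in probability as $p\to\infty$, uniformly over $n\ge Cp$, $\sigma\le1$ and $M\ge1$.**

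For every $p\ge2$ and $p+t\le cn$, they also give, with probability at least $1-e^{-t}$,
$$\hat d\lesssim\sqrt{h\,\frac{p+t}{n}}+\frac{p+t}{n},\qquad\frac1{\hat\tau}\lesssim h+\frac{p+t}{n}.$$
Together with the norm bound above, this yields both lines of (1) with $p$ in place of $p\log n$.

We do not claim that the exponent $1/4$ near the threshold, the factor $\sqrt p$, or the range of $t$ in (b) is optimal.

#### 2.2.2 Idea of the proof

Now $\bar\tau$ can be arbitrarily large and the loss exponentially small, so there is no uniform curvature in $(a,b)$. We normalize the gradient and use the bounded coordinates $(\kappa a/b,1/b)$. The constraint $QF^2\le\kappa$ supplies curvature in $F$, and $F$ determines these coordinates stably.

### 2.3 A consequence for the separable phase

Write $I_j(k)=P(k-Z)_+^j$.

**Proposition 2.3.1.** *Take probit noise. Let $p\to\infty$, $p/n\to0$, $Mp/n\to\infty$ and $n\sigma/p\to\alpha\in[0,\pi/\sqrt3)$. Then $\mathbb P[\hat\tau=M]\to1$ and, in probability,*
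$$\frac np\,\hat d\ \to\ \sqrt{\frac{\pi I_3(k)}{6I_1(k)^3}},$$
*where $k$ is the unique positive solution of $\alpha^2=\pi\,(3I_1(k)-I_3(k))/(6I_1(k)^3)$.*

The limit is $1.572\ldots$ at $\alpha=0$, and tends to $\pi\sqrt{2/3}=2.565\ldots$ as $\alpha\uparrow\pi/\sqrt3$. The first value corresponds to a classification error of about $0.5005\,p/n$. This constant is known for the noiseless max-margin classifier in an iterated limit; see [9] and its references. Here $n/p$ may diverge at any speed.

## 3 Geometry of the scalar problem

### 3.1 The signed margin

Choose coordinates with $\beta^*=e_1$ and write $y_ix_i=(s_i,G_i)$. The $n\times(p-1)$ matrix $G$ with rows $G_i$ is standard Gaussian and independent of $s$.

If $\Psi$ is the distribution function of the noise, then $S$ has the log-concave density $f_S(s)=2\phi(s)\Psi(s/\sigma)$. For both noise laws,
$$f_S(s)\le e^{-s_-/\sigma}\ \text{ on }\mathbb R,\qquad f_S\gtrsim1\ \text{ on }[-\sigma,4].\tag{3}$$

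**Lemma 3.1.1.** *The function $\chi(a)=P[Su(aS)]$ is strictly decreasing, with root $\tau^*\asymp1/\sigma$. Also $\chi'(a)\le-ch^3$ for $0\le a\lesssim1/h$.*

*Proof.* Jensen's inequality gives $Pl(aS+bZ)\ge Pl(aS)$, and the right side has derivative $-\chi$. We have $\chi'(a)=-P[S^2l''(aS)]$. Restricting to $h\le S\le2h$ proves the last claim.

Next, $\chi(a)=P[|S|u(a|S|)]-PS_-$. The two terms have orders $(1+a)^{-2}$ and $\sigma^2$, so $1+\tau^*\asymp1/\sigma$. Finally, $\chi(0)\gtrsim1$ and $|\chi'|\le1/4$ give $\tau^*\gtrsim1$. ∎

For a scale $\mu\gtrsim\sigma$ and a small fixed $c$, we use the envelope
$$\mathcal E_\mu=(1+|S|/\mu+|Z|)\exp\big(-c\,(cS/\mu-|Z|)_+\big).$$
It satisfies
$$P\mathcal E_\mu^q\le\mu(Cq)^q\qquad(q\ge1).\tag{4}$$
On $S<0$ this follows from the exponential tail in (3). On $S>0$, integrating out $S$ leaves at most $\mu C^q(1+|Z|)^{q+1}$.

By Bernstein's inequality, if $|\varphi|\lesssim\mathcal E_\mu$ and $t\le n\mu$, then
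$$|(P_n-P)\varphi|\lesssim\sqrt{\mu t/n}\quad\text{with probability at least }1-2e^{-t}.\tag{5}$$

### 3.2 Optimality conditions

For $b,\Lambda>0$, let $W(x)=W_{b,\Lambda}(x)\in(0,\Lambda)$ be the unique solution of
$$W=\Lambda\,u\big(b(x+W)\big).$$
It is smooth with $-1<W'<0$. For fixed $x$ it increases from $0$ to $\infty$ with $\Lambda$. Its inverse in $x$ is
$$W^{-1}(w)=-w+b^{-1}\log(\Lambda/w-1).\tag{6}$$

For $\theta=(a,b)$ with $b>0$, set $X=(a/b)S+Z$. Let $\Lambda_Q(\theta)$ be the unique $\Lambda$ with $QW(X)^2=\kappa$. With this choice, define
$$F=F_{Q,\theta}=W(X),\qquad m=b(X+F),\qquad J_Q(\theta)=\big(Q[FS],\ Q[FZ]+\kappa\big).$$
Note that $F=\Lambda u(m)$. Bars denote these objects for $Q=P$ and $\theta=\bar\theta$.

**Lemma 3.2.1.** *The function $R_Q$ is convex. For $b>0$ we have $R_Q(\theta)=Ql(m)$ and $\nabla R_Q=-J_Q/\Lambda_Q$. For $b,b'>0$,*
$$\Lambda_Q(\theta)\big(R_Q(\theta')-R_Q(\theta)\big)\ge\langle J_Q(\theta),\theta-\theta'\rangle+\frac{b'}2\|F_{Q,\theta'}-F_{Q,\theta}\|_Q^2.\tag{7}$$
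*A point $\theta\in\Theta$ with $b>0$ minimizes $R_Q$ if and only if*
$$J_Q(\theta)=\eta\theta\ \text{ for some }\eta\ge0,\quad\text{with }\eta=0\text{ if }\|\theta\|_2<M.\tag{8}$$
*For $Q=P$ the minimizer is unique, and $\bar b>0$.*

*Proof.* Let $m'=a'S+b'(Z+F')$ with $QF'^2\le\kappa$. Convexity of $l$ gives
$$\Lambda\big(Ql(m')-Ql(m)\big)\ge-Q[F(m'-m)]=\langle J_Q(\theta),\theta-\theta'\rangle+b'(\kappa-Q[FF']).$$
Taking $\theta'=\theta$ shows that $F$ is optimal. Taking $F'=F_{Q,\theta'}$ gives (7), and hence convexity, since $R_Q$ is continuous.

Freezing $F$ gives a smooth upper bound on $R_Q$ that touches it at $\theta$ with gradient $-J_Q/\Lambda$. With (7), this proves the gradient formula and (8).

Let $Q=P$. From a point $(a,0)$, move to $(a\sqrt{1-b^2/M^2},b)$ and take $F=\sqrt\kappa\,u(aS)/\|u(aS)\|_P$. The loss changes by $-b\sqrt\kappa\|u(aS)\|_P+O(b^2)$, so minimizers have $b>0$.

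By strict convexity of $l$ and convexity of the feasible set in $(a,b,bF)$, two minimizers have the same $m$. They therefore have the same $F=\sqrt\kappa\,u(m)/\|u(m)\|_P$. Since $F$ is bounded, $S$ and $Z+F$ are linearly independent, so the minimizers coincide. ∎

### 3.3 Local curvature

Define $D_Q(m',m)=Q[l(m')-l(m)+u(m)(m'-m)]$, so that $0\le D_Q\le\|m'-m\|_Q^2/8$. Let
$$B_\pm=\{h\le S\le2h,\ 1\le\pm Z\le2\}.$$
By (3), $P(B_\pm)\ge2c_1h$ for an absolute $c_1>0$.

**Lemma 3.3.1.** *Suppose that $Q(B_\pm)\ge c_1h$ and $|m|\lesssim1$ on $B_\pm$. Let $m'-m=\Delta_aS+\Delta_bZ+V$ and $\delta=h|\Delta_a|+|\Delta_b|$. If $\|V\|_Q^2\le c_1h\delta^2/8$, then $D_Q(m',m)\gtrsim h\min(\delta^2,\delta)$.*

*Proof.* On one of the two boxes, $|\Delta_aS+\Delta_bZ|\ge\delta$. Markov's inequality gives $Q[|V|>\delta/2]\le c_1h/2$. So $|m'-m|\ge\delta/2$ on a subset of that box of mass at least $c_1h/2$. There the integrand is at least $c\min(\delta^2,\delta)$. ∎

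## 4 Comparison with an independent sample

### 4.1 The debiased margins

Write $\hat\gamma=(\hat a,\hat w)$, $\hat b=\|\hat w\|_2$, $\hat\theta=(\hat a,\hat b)$ and $\hat m=\hat as+G\hat w$. Applying $u$ coordinatewise, define
$$\hat\Lambda=\sqrt p/\|u(\hat m)\|_2,\qquad\hat z=G\hat w/\hat b-\hat\Lambda u(\hat m).$$
Let $\hat Q$ be the empirical measure of the pairs $(s_i,\hat z_i)$.

**Proposition 4.1.1.** *Almost surely $\hat b>0$, $\hat\Lambda=\Lambda_{\hat Q}(\hat\theta)$, and $\hat\theta$ minimizes $R_{\hat Q}$. Let $z\sim\mathcal N(0,I_n)$ be independent of $s$. For every Borel set $A$,*
$$\mathbb P[(s,\hat z)\in A]\le4\sqrt p\ \mathbb P[(s,z)\in A],\tag{9}$$
$$\mathbb P[(s,\hat z)\in A,\ \hat b\hat\Lambda<1]\lesssim\mathbb P[(s,z)\in A].\tag{10}$$

### 4.2 Proof of the comparison

Condition on $s$. The optimality condition for $\hat\gamma$ is
$$\big(s^Tu(\hat m),\,G^Tu(\hat m)\big)=\nu\hat\gamma,$$
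with $\nu\ge0$, and $\nu=0$ if $\hat\tau<M$.

If $\hat w=0$, then $\hat a$ solves a one-dimensional problem depending only on $s$, and $G^Tu(\hat as)=0$. This has probability zero. Otherwise, $\hat F=\hat\Lambda u(\hat m)$ satisfies $\|\hat F\|_2^2=p$ and $\hat m=\hat as+\hat b(\hat z+\hat F)$. The optimality condition then implies (8) for $\hat Q$.

**Smoothing.** Replace the constraint by the penalty $\operatorname{pen}_j(\|\gamma\|_2^2)$, where $\operatorname{pen}_j(x)=(x/M^2)^j+x/j$. Comparison with $\gamma=0$ shows that the penalized minimizers have norm at most $M+o(1)$. Comparison with interior points of the ball then shows that they converge to $\hat\gamma$.

By Fatou's lemma for open sets, and outer regularity, it suffices to prove (9) and (10) for fixed $j$. Again $\hat w\ne0$ almost surely.

For $g\in\mathbb R^n$, let
$$\psi(g)=\min_{(a,b)\in\mathbb R^2}\Big\{\sum_il(as_i+bg_i)+\operatorname{pen}_j(a^2+b^2)\Big\}.$$
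By strong convexity, the minimizer $(a(g),b(g))$ is smooth in $g$. Let $\Omega=\{g:b(g)>0\}$. For $g\in\Omega$, put $U=u(as+bg)$ and $\mathbf n=U/\|U\|_2$, and let $\Pi$ project onto $U^\perp$. Then $\nabla\psi=-bU$, and stationarity in $b$ gives $\omega:=g^T\mathbf n>0$.

Convexity of the loss and of the penalty, together with stationarity, gives
$$\psi(g')\ge\psi(g)-b(g')\,U^T(g'-g).\tag{11}$$
Hence $H:=\Pi\nabla^2\psi\,\Pi/(b\|U\|_2)$ is positive semidefinite. Freezing $(a,b)$ shows that $\nabla^2\psi\preceq b^2I/4$. So the eigenvalues $\lambda_i$ of $\sqrt p\,H$ are at most $b\sqrt p/(4\|U\|_2)$.

**A change of variables.** The map $\mathcal T(g)=g-\sqrt p\,\mathbf n(g)$ is injective on $\Omega$. Indeed, if $\mathcal T(g)=\mathcal T(g')$ with $g\ne g'$, then $\mathbf n(g)^T(g'-g)<0$. By (11), $\psi(g')>\psi(g)$, and by symmetry the reverse inequality also holds.

With $\phi_n$ the standard Gaussian density on $\mathbb R^n$,
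$$\det D\mathcal T=\det(I+\sqrt p\,H),\qquad\phi_n(\mathcal T(g))=\phi_n(g)\,e^{\sqrt p\,\omega-p/2}.\tag{12}$$
Also $\hat z=\mathcal T(\hat g)$, where $\hat g=G\hat w/\hat b\in\Omega$.

**The density of $\hat g$.** Let $k=p-2$. The vector $\hat w/\hat b$ minimizes $v\mapsto\psi(Gv)$ on the unit sphere $\mathbb S^k$.

At $v=e_1$, write $G=[g,G']$. The spherical gradient is $-bG'^TU$, which given $g$ is $\mathcal N(0,b^2\|U\|_2^2I_k)$. Where it vanishes, the spherical Hessian is $b\|U\|_2(G'^THG'+\omega I_k)$, which is positive definite.

Let $B$ be open with compact closure in $\Omega$. The inverse function theorem gives
$$1\{\hat g\in B\}\le\liminf_{r\to0}\int_{\mathbb S^k}\frac{1\{Gv\in B,\ \|\mathrm{grad}\|_2\le r\}}{\operatorname{vol}(\text{ball of radius }r\text{ in }\mathbb R^k)}\,|\det\mathrm{Hess}|\,dv.$$
Take expectations, using Fatou's lemma, rotation invariance and dominated convergence. Since $\Pi G'$ and $G'^TU$ are independent given $g$, the law of $\hat g$ has a density bounded on $\Omega$ by
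$$|\mathbb S^k|(2\pi)^{-k/2}\phi_n(g)\,\mathbb E_{G'}\det(G'^THG'+\omega I_k).\tag{13}$$
For $k=0$ this is simply a union bound over $v=\pm1$.

Let $e_i(H)$ be the elementary symmetric polynomials of the eigenvalues of $H$. Expansion in principal minors and the Cauchy–Binet formula show that the expected determinant equals
$$\sum_{i=0}^k\binom ki\omega^{k-i}\,i!\,e_i(H)=k!\,p^{-k/2}e^{\sqrt p\,\omega}\det(I+\sqrt p\,H)\ \mathbb P[N_g=k].$$
Here $N_g$ is a sum of independent variables: one Poisson with mean $\sqrt p\,\omega$, and Bernoulli variables with parameters $\lambda_i/(1+\lambda_i)$.

By (12) and the duplication formula for $\Gamma$, (13) equals
$$2\,\Gamma(p/2+1)(2e/p)^{p/2}\cdot\mathbb P[N_g=k]\ \phi_n(\mathcal T(g))\det D\mathcal T(g).$$
Stirling's formula bounds the constant in front by $4\sqrt p$. Changing variables proves (9).

For (10), suppose that $b\sqrt p/\|U\|_2<1$. Then every $\lambda_i\le1/4$, so $\frac45\mathbb EN_g\le\operatorname{Var}N_g\le\mathbb EN_g$. We may assume $k\ge1$. If $\mathbb EN_g\le k/2$, Chebyshev's inequality gives $\mathbb P[N_g=k]\le2/k$. Otherwise, Fourier inversion gives
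$$\mathbb P[N_g=k]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-(1-\cos x)\operatorname{Var}N_g}\,dx\lesssim k^{-1/2}.$$
In both cases the factor $\sqrt p$ cancels. ∎

## 5 Concentration at small noise

In this section $\sigma\le L\kappa$ and $\kappa$ is small. Put
$$T=S/\kappa,\qquad\xi=\kappa a/b,\qquad\vartheta=1/b,$$
so that $X=\xi T+Z$. Fix $K\ge1$ and let
$$\mathcal R=\{\theta:\ 1/K\le\xi\le K,\ 0<\vartheta\le K\}.$$
Constants may depend on $K$ and $L$. Note that $b$ is unbounded on $\mathcal R$.

### 5.1 The shape of the overfitting term

Let $\theta\in\mathcal R$. By (3), the density of $X$ satisfies $f_X(x)\lesssim\kappa e^{-cx_-}$, and $f_X\gtrsim\kappa$ on each fixed bounded interval. We need two further facts:
$$P\big[\,|T|+|Z|\ \big|\ X\big]\lesssim1+|X|,\qquad P(x-X)_+\lesssim P[X\le x]\quad(x\le0).\tag{14}$$

For the first, the density of $\xi T$ is at most $C\kappa$, and at least $c\kappa$ on $[0,1]$. Thus $f_X(x)\gtrsim\kappa\phi(|x|+1)$. The part $|Z|>|x|+1$ therefore contributes $O(1)$ to $P[|Z|\mid X=x]$. Also $|T|\lesssim|X|+|Z|$.

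For the second, convolutions and distribution functions of log-concave densities are log-concave, by Prékopa's theorem. So $\log P[X\le x]$ is concave. Its derivative is at least $c$ at $0$, and hence on all of $(-\infty,0]$. Integration gives the claim.

The box $B_0=\{0\le T\le1,\ Z\le-K\}$ lies in $\{X\le0\}$, and $P(B_0)\gtrsim\kappa$. So there is a constant $K_0$ such that
$$Q(B_0)\ge P(B_0)/2\ \text{ and }\ QW(X)^2=\kappa\quad\Longrightarrow\quad W(0)\le K_0.\tag{15}$$

**Lemma 5.1.1.** *Let $\theta\in\mathcal R$, let $\Lambda$ satisfy $W(0)\le K_0$, and put $F=W(X)$. Then*
$$W(x)\lesssim(1+x_-)e^{-cx_+}.\tag{16}$$
*If also $PF^2\ge\kappa/2$, then $W(-K_1)\ge c_2$ for constants $K_1,c_2>0$. In that case $\dot F=\partial F/\partial\log\Lambda$ satisfies*
$$P[\dot F(|T|+|Z|)]\lesssim P[\dot FF].\tag{17}$$

*Proof.* The Lipschitz property gives $W(x)\le K_0+x_-$. Also $\Lambda=W(0)(1+e^{bW(0)})\le2K_0e^{bK_0}$, so
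$$W(x)\le\Lambda e^{-bx}\le2K_0e^{-b(x-K_0)}.\tag{18}$$
This proves (16).

Choose $K_1$ such that $P[F^2;|X|>K_1]\le\kappa/4$. Then $W(-K_1)^2P[|X|\le K_1]\ge\kappa/4$, which gives $W(-K_1)\ge c_2$.

Implicit differentiation gives
$$1/\dot W=1/W+b(1-W/\Lambda).\tag{19}$$
So $\dot W$ is positive and decreasing in $x$, with $\dot W\le W$ and $\dot W(-K_1)\gtrsim1/b$. For $x\ge K_0+1$, (18) gives $bW(x)\lesssim e^{-cx}$. Hence $\dot W(x)\lesssim\dot W(-K_1)e^{-cx_+}$ for all $x\ge-K_1$.

Since $P[X<-K_1]\gtrsim\kappa$ and $F\ge c_2$ on that event,
$$P[\dot F(1+X_+)]\lesssim\kappa\dot W(-K_1)+P[\dot F;X<-K_1]\lesssim P[\dot FF].\tag{20}$$

It remains to treat $X_-$. The function $Y(x)=x+W(x)$ is increasing and 1-Lipschitz. Define $x_1<0$ by $Y(x_1)=-\Lambda$. Wherever $Y<0$ we have $W\ge\Lambda/2$, so
$$x_-\le W+Y_-\le3W+(x_1-x)_+.$$
For $x\le x_1$ we have $bW(1-W/\Lambda)\le b\Lambda e^{-b\Lambda}\le1$. By (19), $\Lambda/4\le\dot W\le\Lambda$ there. The second part of (14) now gives
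$$P[\dot F(x_1-X)_+]\lesssim\Lambda P[X\le x_1]\lesssim P\dot F.$$
With (20), we obtain $P[\dot F(1+|X|)]\lesssim P[\dot FF]$. The first part of (14) completes the proof. ∎

### 5.2 Controlling the empirical process

Let $1\le t\le p^{1/5}$ and $\varepsilon=\sqrt{t/p}$.

**Lemma 5.2.1.** *Let $\mathcal G$ be a VC-subgraph class of bounded index with envelope $C\mathcal E_\kappa^2$. With probability at least $1-e^{-t}$,*
$$\sup_{\varphi\in\mathcal G}|(P_n-P)\varphi|\lesssim\kappa\varepsilon.$$

*Proof.* Put $q=t+1$, $\zeta=\mathcal E_\kappa^4$ and $\Sigma=nP_n\zeta$. For such a class, the supremum of the Rademacher sums has conditional sub-Gaussian norm at most $C\sqrt\Sigma$. This follows from the VC entropy bound and chaining [15, Sections 2.2 and 2.6]. By symmetrization, the $L^q$ norm of our supremum is at most $C\sqrt{q\|\Sigma\|_q}/n$.

The inequality $(x+y)^{q-1}\le e\,y^{q-1}+(qx)^{q-1}$ gives
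$$\mathbb E\Sigma^q\le e\,nP\zeta\ \mathbb E\Sigma^{q-1}+q^{q-1}nP\zeta^q.$$
By (4), $\|\Sigma\|_q\lesssim p+q^5p^{1/q}$. This is $O(p)$ both for $2\le q\le\log p$ and for $\log p\le q\le2p^{1/5}$. Markov's inequality finishes the proof. ∎

**Proposition 5.2.1.** *With probability at least $1-Ce^{-t}$, for all $\theta\in\mathcal R$ and $\Delta\in\mathbb R^2$,*
$$|\langle J_{P_n}(\theta)-J_P(\theta),\Delta\rangle|\lesssim\kappa\varepsilon\,(\kappa|\Delta_a|+|\Delta_b|).\tag{21}$$

*Proof.* After enlarging $C$, we may assume that $p$ is large, so that $\varepsilon$ is small.

Consider all $F=W_{b,\Lambda}(X)$ with $\theta\in\mathcal R$ and $W(0)\le K_0$. Their subgraphs are
$$\{(s,z,w):w(1+e^{as+bz+bw})<\Lambda\}.$$
A family defined by a fixed number of real parameters, arithmetic operations, exponentials and comparisons has finite VC dimension [16]. Squaring nonnegative functions and multiplying by a fixed function preserve the VC-subgraph property [15, Lemma 2.6.18].

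By (16), $F(F+|T|+|Z|)\lesssim\mathcal E_\kappa^2$. So Lemma 5.2.1 applies to the three classes $F^2$, $FT$ and $FZ$. By Chernoff's bound, we may also assume that $P_n(B_0)\ge P(B_0)/2$.

Fix $\theta$, and write $F_n=F_{P_n,\theta}$ and $F_0=F_{P,\theta}$. By (15), both belong to the class, so $|PF_n^2-\kappa|\lesssim\kappa\varepsilon$. By monotonicity, (17) holds for every $\Lambda$ between $\Lambda_{P_n}(\theta)$ and $\Lambda_P(\theta)$. Integrating it in $\log\Lambda$ gives
$$P\big[|F_n-F_0|(|T|+|Z|)\big]\lesssim|PF_n^2-PF_0^2|\lesssim\kappa\varepsilon.$$
Adding the bounds on $(P_n-P)[F_nT]$ and $(P_n-P)[F_nZ]$ proves (21). ∎

## 6 Proofs of the main theorems

### 6.1 Large noise case

Put $\rho=\sqrt{\kappa/h}\le\sqrt{c_0}$ and $a_0=\min(\tau^*,M)\asymp1/h$. The constant $c_0$ is taken small enough for each step below.

We use the following observation twice:
$$Q(B_+)\ge c_1h,\quad|a|\lesssim1/h,\quad0<b\le2\quad\Longrightarrow\quad\Lambda_Q(\theta)\lesssim\rho.\tag{22}$$
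Indeed, $Q[F>1]\le\kappa\le c_1h/2$. So $m\lesssim1$ on a set of mass at least $c_1h/2$, and $\Lambda_Q=\sqrt\kappa/\|u(m)\|_Q\lesssim\rho$.

#### 6.1.1 The prediction

**Lemma 6.1.1.** *We have $\bar a\asymp1/h$, $\bar b\asymp\rho$, $\bar F\lesssim\rho$ and $|\bar\tau-a_0|\lesssim\kappa/h^2$. The function $\bar U=u(\bar m)$ satisfies $\|\bar U\|_P^2\asymp h$ and $\bar U(1+|S|/h+|Z|)\le\mathcal E_h$.*

*Proof.* Let $\delta=h|\bar a-a_0|+\bar b$. We have $Pl(\bar m)\le Pl(a_0S)$ and $(\bar a-a_0)\chi(a_0)\le0$. Therefore
$$D_P(\bar m,a_0S)\le P[u(a_0S)(\bar m-a_0S)]\le\bar b\sqrt\kappa\,\|u(a_0S)\|_P\lesssim h\rho\delta.$$
The remainder $V=\bar b\bar F$ has $\|V\|_P^2\le h\rho^2\delta^2$. Lemma 3.3.1 gives $\min(\delta^2,\delta)\lesssim\rho\delta$, so $\delta\lesssim\rho$.

Hence $\bar a\asymp1/h$ and $\bar b\lesssim\rho$, and (22) gives $\bar F\le\bar\Lambda\lesssim\rho$. The envelope bound follows from $\bar U\le u(\bar aS-|Z|)$. With (4) and $\|\bar U\|_P=\sqrt\kappa/\bar\Lambda$, it gives $\|\bar U\|_P^2\asymp h$.

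For the lower bound on $\bar b$, condition (8) reads
$$\sqrt\kappa\,\|\bar U\|_P=-P[\bar UZ]+(\bar b/\bar a)P[\bar US].$$
We have $0\le\partial_Z\bar m\le\bar b$ and $|u'|\le u$. Gaussian integration by parts therefore bounds the first term by $\bar bP\bar U\lesssim\bar bh$. The second is $O(\bar bh^3)$. Hence $\bar b\gtrsim\rho$.

Finally, expand $u(\bar aS+\bar bZ+\bar b\bar F)$ around $\bar aS$. Since $|u'|,|u''|\le u$ and $\bar b\bar F\lesssim\rho^2$,
$$|\bar U-u(\bar aS)-\bar bZu'(\bar aS)|\lesssim\rho^2(1+Z^2)e^{|Z|}u(\bar aS).$$
Multiplying by $S$ and integrating gives $|P[\bar US]-\chi(\bar a)|\lesssim h^2\rho^2$. By (8), $P[\bar US]\ge0$, with equality if $\bar\tau<M$. Lemma 3.1.1 now gives two bounds.

- If $a_0<M$, then $\chi(a_0)=0$ and $\bar a\le a_0+C\rho^2/h$. Otherwise $\bar\tau\le a_0$.
- If $\bar\tau<M$, then $\chi(a_0)\ge0$ gives $\bar a\ge a_0-C\rho^2/h$. Otherwise $\bar\tau\ge a_0$.

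Since $0\le\bar\tau-\bar a\le\bar b^2/\bar a\lesssim\rho^2/h$, the claim follows. ∎

#### 6.1.2 Proof of Theorem 2.1.1

Let $\varepsilon=\sqrt{t/(nh)}$. Call an empirical measure $Q$ *$t$-good* if $Q(B_\pm)\ge c_1h$ and
$$|(Q-P)[\bar US/h]|+|(Q-P)[\bar UZ]|+|(Q-P)\bar U^2|\le Ch\varepsilon.$$
By (5) and Chernoff's bound, $P_n$ is $t$-good with probability at least $1-8e^{-t}$.

Let $Q$ be $t$-good, and let $\theta$ minimize $R_Q$ with $b>0$. Put $\Delta=\theta-\bar\theta$ and $\delta=h|\Delta_a|+|\Delta_b|$. We claim that
$$\delta\lesssim\varepsilon\quad\text{and}\quad b\,\Lambda_Q(\theta)<1.\tag{23}$$

Set $F^\circ=\sqrt\kappa\,\bar U/\|\bar U\|_Q$ and $m^\circ=\bar aS+\bar b(Z+F^\circ)$. Then $\|F^\circ-\bar F\|_Q\lesssim\sqrt\kappa\,\varepsilon$. Since $m^\circ$ is feasible, $Ql(m)\le Ql(m^\circ)$. Thus
$$D_Q(m,\bar m)\le D_Q(m^\circ,\bar m)+Q[\bar U(m-m^\circ)].$$
The first term on the right is $O(h\varepsilon^2)$. The second equals
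$$\Delta_aQ[\bar US]+\Delta_b\big(Q[\bar UZ]+\sqrt\kappa\|\bar U\|_Q\big)-\frac{b\|\bar U\|_Q}{2\sqrt\kappa}\|F-F^\circ\|_Q^2.$$
With $P$ in place of $Q$, the part linear in $\Delta$ is $\langle J_P(\bar\theta),\Delta\rangle/\bar\Lambda\le0$. Therefore
$$D_Q(m,\bar m)+\frac b\rho\|F-F^\circ\|_Q^2\lesssim h(\varepsilon\delta+\varepsilon^2).\tag{24}$$

We may assume $\delta\ge\varepsilon$. Then $b\varepsilon\le(1+\delta)\varepsilon\le2\delta$. The remainder
$$V=bF-\bar b\bar F=b(F-F^\circ)+\Delta_bF^\circ+\bar b(F^\circ-\bar F)$$
satisfies $\|V\|_Q^2\lesssim b\rho h\varepsilon\delta+\kappa\delta^2\lesssim\rho h\delta^2$. So Lemma 3.3.1 applies, and (24) gives $\min(\delta^2,\delta)\lesssim\varepsilon\delta$. Hence $\delta\lesssim\varepsilon$, and (22) gives the second part of (23).

The same argument applies with $t+p$ in place of $t$. By Proposition 4.1.1,
$$\begin{aligned}\mathbb P[\hat Q\text{ not }t\text{-good}]&\le\mathbb P[\hat Q\text{ not }t\text{-good},\ \hat b\hat\Lambda<1]+\mathbb P[\hat Q\text{ not }(t+p)\text{-good}]\\&\lesssim e^{-t}+\sqrt p\,e^{-t-p}\lesssim e^{-t}.\end{aligned}$$
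Increasing $t$ by a constant removes the prefactor.

On the good event, (23) holds for $\hat\theta$. It gives $|\hat\tau-\bar\tau|\lesssim\varepsilon/h$ and $|\hat d-\bar d|\le|\hat b/\hat a-\bar b/\bar a|\lesssim h\varepsilon$. Lemma 6.1.1 supplies the deterministic claims. ∎

### 6.2 Small noise case

#### 6.2.1 Localization

**Lemma 6.2.1.** *Let $\max(h,\kappa)\le\mu\le c$. For $Q=P$, and with probability at least $1-3e^{-n\mu}$ for $Q=P_n$, every minimizer with $b>0$ satisfies $R_Q(\theta)\lesssim\mu$ and $1+b\lesssim a\mu$.*

*Proof.* The point $(1/\mu,0)$ is feasible, and $l(S/\mu)\le\mathcal E_\mu$. By (4) and (5), $Ql(m)\lesssim\mu$. So $Q[m\le1]\lesssim\mu$. Also $Q[F>1]\le\kappa\le\mu$.

For a large constant $C'$, the box $\{0\le S\le C'\mu,\ Z\le-2\}$ has more mass than these two events together. This follows from (3), and from Chernoff's bound if $Q=P_n$. At some point of the box, therefore, $1<m\le aS-b$. Hence $1+b<C'a\mu$. ∎

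#### 6.2.2 The margin condition

**Lemma 6.2.2.** *In the setting of Section 5, for $\theta,\theta'\in\mathcal R$,*
$$\|F_{P,\theta}-F_{P,\theta'}\|_P\gtrsim\sqrt\kappa\,\big(|\xi-\xi'|+|\vartheta-\vartheta'|\big).$$

*Proof.* Let $W_1,W_2$ be the two functions, and let $\sqrt\kappa\,D$ denote the left side. Put $w_0=c_2/5$ and $\Delta(w)=W_1^{-1}(w)-W_2^{-1}(w)$.

By Lemma 5.1.1, there is a constant $K_2$ with the following property. For each $s\in[0,1]$, both $z\mapsto W_1(\xi s+z)$ and $z\mapsto W_2(\xi's+z)$ fall from above $4w_0$ to below $w_0$ on $[-K_2,K_2]$.

The density of $(T,Z)$ is at least $c\kappa$ on $[0,1]\times[-K_2,K_2]$. Computing the area between the two graphs by horizontal slices gives
$$\int_0^1\!\int_{w_0}^{4w_0}|\Delta(w)-(\xi-\xi')s|\,dw\,ds\lesssim D.$$
Since $\int_0^1|A-Bs|\,ds\gtrsim|A|+|B|$, both $|\xi-\xi'|$ and $\int_{w_0}^{4w_0}|\Delta|$ are $O(D)$.

By (6), for some real $B$,
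$$\Delta'(w)=\frac{\vartheta'-\vartheta+Bw}{w(1-w/\Lambda)(1-w/\Lambda')}.$$
The denominator lies in $(0,4w_0]$. Whatever $B$ is, the numerator has modulus at least $|\vartheta-\vartheta'|/5$ throughout one of the intervals $[w_0,2w_0]$ and $[3w_0,4w_0]$. Hence $\int_{w_0}^{4w_0}|\Delta|\gtrsim|\vartheta-\vartheta'|$. ∎

#### 6.2.3 Proof of Theorem 2.2.1

**Part (a).** Apply Lemma 6.2.1 with $\mu=L(p+t)/n$, and transfer it to $\hat Q$ by (9). The failure probability is at most $12\sqrt p\,e^{-2(p+t)}\le e^{-t}$. On the good event, $\hat d+1/\hat\tau\le(\hat b+1)/\hat a\lesssim\mu$.

**Part (b), the prediction.** Lemma 6.2.1 with $\mu=L\kappa$ gives $\bar a\gtrsim1/\kappa$ and $\bar r:=\bar b/\bar a\lesssim\kappa$. By (8) and Gaussian integration by parts,
$$\kappa=P|\bar W'(\bar X)|+\bar r\,P[\bar FS].\tag{25}$$
The density of $\bar X$ is at most $\bar r$. Splitting at $\bar F=2$ bounds the first term by $2\bar r+\kappa/4$. The second is at most $\bar r$. Hence $\bar r\ge\kappa/4$.

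It follows that $\bar d\asymp\kappa$, $\bar\xi\asymp1$ and $\bar\vartheta\lesssim1$.

**Part (b), the deviation.** Choose $K$ so that $\mathcal R$ contains the quadrilateral
$$\mathcal C=\{\theta:\ \bar\xi/2\le\xi\le2\bar\xi,\ \ \bar\vartheta/2\le\vartheta\le\bar\vartheta+1\}.$$
By (9), the bound (21) holds for $\hat Q$ with probability at least $1-C\sqrt p\,e^{-t}$. After enlarging $C$, we may assume that $\varepsilon=\sqrt{t/p}$ is small.

Let $\theta=\hat\theta$ if $\hat\theta\in\mathcal C$. Otherwise, let $\theta$ be the point where the segment from $\bar\theta$ to $\hat\theta$ leaves $\mathcal C$. The convex function $R_{\hat Q}$ is nonincreasing along this segment, so $\langle J_{\hat Q}(\theta),\theta-\bar\theta\rangle\ge0$.

Apply (7) with $Q=P$ and $\theta'=\bar\theta$. Its left side is nonpositive, so
$$\frac{\bar b}2\|F_{P,\theta}-\bar F\|_P^2\le\langle J_{\hat Q}(\theta)-J_P(\theta),\theta-\bar\theta\rangle\lesssim\kappa\varepsilon\big(\kappa|a-\bar a|+|b-\bar b|\big).$$
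Put $\delta=|\xi-\bar\xi|+|\vartheta-\bar\vartheta|$. Since $\kappa a=\xi b$, Lemma 6.2.2 gives
$$\delta^2\lesssim\varepsilon\big(\delta+|b/\bar b-1|\big).\tag{26}$$
On $\mathcal C$ we have $|b/\bar b-1|\le\min(1,2\bar b\delta)$. Therefore $\delta\lesssim\min(\sqrt\varepsilon,\bar b\varepsilon)$.

As $\delta$ is small, the segment can leave $\mathcal C$ only through the side $\vartheta=\bar\vartheta/2$. The map $\theta\mapsto(\xi,\vartheta)$ sends segments to segments, and $\hat\vartheta>0$. So in these coordinates, the exit point is at least halfway to $\hat\theta$. In all cases,
$$\hat\delta:=|\hat\xi-\bar\xi|+|\hat\vartheta-\bar\vartheta|\le2\delta\lesssim\min(\sqrt\varepsilon,\bar b\varepsilon).\tag{27}$$
Finally,
$$b/a=\kappa/\xi,\qquad1/\|\theta\|_2=\kappa\vartheta/\sqrt{\xi^2+\kappa^2}.\tag{28}$$
Thus $|\hat d-\bar d|+|1/\hat\tau-1/\bar\tau|\lesssim\kappa\hat\delta$, which proves (b).

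**Part (c), case $\kappa_c\ge(1+1/L)\kappa$.** Let $Y=\bar m/\bar b=\bar X+\bar F$. Then $\|Y_-\|_P\ge\sqrt{\kappa_c}-\sqrt\kappa\gtrsim\sqrt\kappa$. On the other hand, $\bar b\,PY_-\le R_P(\bar\theta)\lesssim\kappa$ and $PY_-^3\le P\bar X_-^3\lesssim\kappa$. By Cauchy–Schwarz,
$$\kappa^2\lesssim(PY_-^2)^2\le PY_-\cdot PY_-^3\lesssim\kappa^2/\bar b.$$
So $\bar b\lesssim1$, and (27) gives $\hat\delta\lesssim\varepsilon$.

**Part (c), case $\kappa_c\le(1-1/L)\kappa$.** Let $N(\xi)=P(\xi T+Z)_-^2$. By (3), for $\xi>0$,
$$\min(1,\kappa/\xi)+\xi^2\sigma^3/\kappa^2\ \lesssim\ N(\xi)\ \lesssim\ \kappa/\xi+\sigma+\xi^2\sigma^3/\kappa^2.$$
There is $\xi_0\asymp1$ with $N(\xi_0)\le(1-1/(2L))\kappa$. If $\sigma/\kappa$ is small enough, a large constant works, by the upper bound. Otherwise such a $\xi_0$ exists by the definition of $\kappa_c$, and the lower bound forces $\xi_0\asymp1$.

Apply Lemma 5.2.1 to the single function $(\xi_0T+Z)_-^2$, and then use (9). At an additional cost of $4\sqrt p\,e^{-t}$ in probability, $Q(\xi_0T+Z)_-^2<\kappa$ holds for both $Q=P$ and $Q=\hat Q$.

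If $\bar\theta$ or $\hat\theta$ had norm below $M$, then (8) would give
$$\kappa=-Q[F(\xi_0T+Z)]\le\sqrt\kappa\,\|(\xi_0T+Z)_-\|_Q<\kappa.$$
So $\hat\tau=\bar\tau=M$. By (28), $|\hat b/\bar b-1|\lesssim\hat\delta$. Hence $\hat\theta\in\mathcal C$, and (26) gives $\hat\delta\lesssim\varepsilon$. ∎

### 6.3 Proof of the consequence for the separable phase

Suppose that $1/\xi\to r\in(0,\infty)$, and put $v=\sqrt{1+\alpha^2/r^2}$. The formula for $f_S$ gives
$$f_X(x)/\kappa\ \to\ r\sqrt{2/\pi}\ \Phi(x/v).$$
The limits of integrals below follow by dominated convergence, using (3) and (16).

First, $N(\xi)/\kappa\to2rv^3/(3\pi)$. The infimum of this over $r$ is $\sqrt3\,\alpha/\pi<1$. So Theorem 2.2.1(c) applies with $\kappa_c<\kappa$ and $t=\log p$. It gives $\mathbb P[\hat\tau=M]\to1$, and $\hat d/\bar d\to1$ in probability. It also gives $\bar\tau=M$, so $\bar b\to\infty$.

It remains to find the limit of $\bar d/\kappa$. By Lemma 5.1.1 and its proof, $c_2\le\bar\Lambda\le2K_0e^{\bar bK_0}$. Every subsequence therefore has a further subsequence along which
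$$\bar r/\kappa\to r>0,\qquad\bar\Lambda\to\Lambda_0\in(0,\infty],\qquad(\log\bar\Lambda)/\bar b\to vk\ge0.$$
By (6), $\bar W(x)\to\min(\Lambda_0,(vk-x)_+)$.

Condition (8) implies $P[\bar F(\bar X+\bar F)]\ge0$. If $\Lambda_0$ were finite, then $k=0$, and this quantity divided by $\kappa$ would have a negative limit. So $\Lambda_0=\infty$.

Passing to the limit in (25) and in $P\bar F^2=\kappa$ gives
$$r\sqrt{2/\pi}\ v\,I_1(k)=1=r\sqrt{2/\pi}\ v^3I_3(k)/3.$$
Since $r^2v^2=r^2+\alpha^2$, this means
$$r^2=\frac{\pi I_3}{6I_1^3},\qquad\alpha^2=\frac{\pi(3I_1-I_3)}{6I_1^3}.$$
The function $I_1$ is increasing, and $(3I_1-I_3)'=-3kI_1$. So the last expression decreases strictly from $\pi^2/3$ until it reaches zero, and is negative afterwards. Hence $k$ is unique and positive, and all subsequences have the same limit $r$. Since $\bar d/\bar r\to1$, the proposition follows. ∎

## References

1. F. Kuchelmeister, S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991.
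2. H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
3. D. Hsu, A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.
4. H. Chardon, R. Pathak, N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
5. J. Chen, A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
6. P. Sur, E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. arXiv:1803.06964.
7. H. Taheri, R. Pedarsani, C. Thrampoulidis. Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284.
8. A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.
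9. B. Aubin, F. Krzakala, Y. M. Lu, L. Zdeborová. Generalization error in high-dimensional perceptrons. arXiv:2006.06560.
10. A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.
11. K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension. arXiv:2502.01953.
12. J. Taylor. A Gaussian kinematic formula. *Ann. Probab.* 34, 2006.
13. P. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
14. E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48, 2020.
15. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
16. M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.
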